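\documentclass{svproc}
\usepackage{amsfonts,amsmath,amssymb,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\mainmatter
\title{On optimal regret bounds for continual single-index learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal regret bounds for continual single-index learning}
\institute{}
\maketitle

\begin{abstract}
A learner faces $T$ online tasks of $n$ observations each. The tasks share an
index in $\R^d$, and each has its own link function. We determine, up to
universal constants, how much regret must be added to that of an arbitrary
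within-task algorithm because the index is unknown. With the constants of the
model set to one and $n,d\ge2$, the answer is $\sqrt{d\log(1+\kappa/d)/(nT)}$,
where $\kappa=\min\{\sqrt n,(nT)^{1/3}\}$. This is at most $n^{-1/4}T^{-1/2}$
in every dimension, whereas the earlier bound was of order
$d\log(dT)/\sqrt T$. The rate is attained by an explicit strategy that needs no
convexity. The matching lower bound holds even for a within-task algorithm with
zero regret.
\end{abstract}

\section{Introduction}

In continual learning, tasks arrive one after another, and the learner tries to
carry what it has learned over to the next task. A common way to make this
possible is to assume that the tasks share a representation
\cite{baxter,maurer}. Alquier, Mai and Pontil \cite{amp} studied the fully
online form of this problem. Their meta-algorithm, EWA-LL, can be combined with
any within-task algorithm. Its regret is at most the within-task regret plus a
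second term, which we call the \emph{cost of transfer}.

Mai \cite{mai} applied EWA-LL to the single-index model, in which task $t$ is
predicted by $h_t(\theta^\top x)$ with a common index $\theta\in\R^d$. The main
theorem of \cite{mai} bounds the cost of transfer by
\begin{equation}\label{eq:old}
\frac{c\,d\log T+2d\log d}{\sqrt T},
\end{equation}
where $c$ depends on the constants of the model. The tuning used for dictionary
learning in \cite{amp} gives, for a single atom, the better order
$\sqrt{d/T}\log T$. Both bounds are void when $d\ge T$, and neither decreases
with the number $n$ of observations per task.

Other related results concern different settings. Gradient-based
meta-strategies learn an initialization or other tuning parameters
\cite{khodak,meunier}. For a bias vector and convex losses, updating the
meta-parameter after every observation gives a cost of order $1/\sqrt{nT}$ up to
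logarithms \cite{denevi}. The present problem, however, is not convex in
$\theta$. For i.i.d.\ samples, the dimension-free bounds of \cite{maurer} charge
$1/\sqrt{nT}$ to the representation, alongside a term that is typically of order
$1/\sqrt n$ and is not tied to a given within-task algorithm. For a single
online task, single-index predictors were shown to be learnable in
\cite[Section 6.5]{rst} by a non-constructive argument.

In this paper we find the exact order of the cost of transfer in the model of
\cite{mai}, as a function of all its parameters. In particular, we replace
\eqref{eq:old} by a constant times
\[
\min\left\{\sqrt{\frac{d\log(1+n)}{nT}},\ \frac{1}{n^{1/4}\sqrt T},\
\frac{1}{(nT)^{1/3}}\right\}.
\]
The within-task regret keeps its coefficient one. Our lower bound shows that the
rate $1/\sqrt{nT}$, which the convex and i.i.d.\ results might suggest, is not
attainable. As a by-product, for bounded links we obtain a total regret of order
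$1/\sqrt n$, whatever $d$ and $T$ are.

Section~\ref{sec:setting} describes the model and the strategy. The upper and
lower bounds are stated in Section~\ref{sec:bounds}, and bounded links are
treated in Section~\ref{sec:links}. Section~\ref{sec:discussion} concludes. The
longer proofs are collected in Section~\ref{sec:proofs}.

\section{Continual single-index setting}\label{sec:setting}

\subsection{Setting}

Task $t\in\{1,\dots,T\}$ consists of $n_t$ rounds, and these numbers are known.
Rounds are written $s=(t,i)$ and are ordered in time. In round $s$ the learner
sees $x_s\in\R^d$, predicts $\hat y_s$ in a closed interval $\cA\subseteq\R$,
and then sees $y_s\in\cY$. Let $\cH$ be a nonempty set of $L_2$-Lipschitz
functions from $\R$ to $\cA$. The compound regret is
\[
\cR=\frac1T\sum_{t=1}^T\frac1{n_t}\sum_{i=1}^{n_t}\ell(\hat y_{t,i},y_{t,i})
-\inf_{\|\theta\|_1=1}\frac1T\sum_{t=1}^TF_t(\theta^\top x),
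\]
where $\theta^\top x$ is the sequence $(\theta^\top x_s)_s$ and, for any real
sequence $z=(z_s)$,
\begin{equation}\label{eq:F}
F_t(z)=\inf_{h\in\cH}\frac1{n_t}\sum_{i=1}^{n_t}\ell(h(z_{t,i}),y_{t,i}).
\end{equation}
For a distribution $Q$ on $\cA$, put $\ell(Q,y)=\int\ell(a,y)\,Q({\rm d}a)$.

\begin{assumption}\label{as:x}
The inputs satisfy $\|x_s\|_2\le M$.
\end{assumption}

\begin{assumption}\label{as:loss}
For each $y$, the function $\ell(\cdot,y)$ is $L_1$-Lipschitz with values in
$[0,C]$.
\end{assumption}

\begin{assumption}\label{as:within}
For each task we are given an online algorithm with the following property. On
any sequence $(z_i,y_i)_{i\le n_t}$ with $|z_i|\le M$, it chooses a
distribution $Q_i$ after seeing $z_i$ and before seeing $y_i$, and
\[
\frac1{n_t}\sum_{i=1}^{n_t}\ell(Q_i,y_i)
\le\inf_{h\in\cH}\frac1{n_t}\sum_{i=1}^{n_t}\ell(h(z_i),y_i)+\beta(n_t),
\qquad \beta(n_t)\ge0 .
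\]
\end{assumption}

These are the hypotheses of \cite{mai}, with $\beta(n_t)$ understood as a
worst-case bound over datasets, as it is for the within-task algorithms proposed
in \cite{amp,mai}. Indeed, an algorithm with such a bound for every index
satisfies Assumption~\ref{as:within} when it is run with $\theta=\mathbf e_1$
and $x_i=z_i\mathbf e_1$, where $(\mathbf e_j)$ is the canonical basis. It may
be deterministic or randomized, and its output need not depend continuously on
its input.

We give round $s=(t,i)$ the weight $w_s=1/(Tn_t)$ and write
$\|z\|^2=\sum_sw_sz_s^2$. Let $n$ be the harmonic mean of $n_1,\dots,n_T$, so
that $\sum_sw_s=1$ and $\sum_sw_s^2=1/(nT)$. Put
\begin{gather*}
G=L_1L_2M,\qquad \Lambda=G/C,\qquad \bar\beta=\frac1T\sum_{t=1}^T\beta(n_t),\\
\psi(k)=d\log\Big(1+\frac kd\Big),\qquad
\kappa=\min\big\{\Lambda\sqrt n,\ (\Lambda^2nT)^{1/3}\big\}.
\end{gather*}
The function $\psi$ is increasing and concave, with $\psi(k)\le k$ and
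$\psi(\lambda k)\le\lambda\psi(k)$ for $\lambda\ge1$. Finally, $\Pi_I$ is the
projection onto an interval $I$, and $[a]_b=\Pi_{[-b,b]}(a)$. Both act on
sequences term by term.

\subsection{A two-scale strategy for continual single-index learning}

A \emph{rule} $u$ produces in each round $s$ a number $u_s$ that depends only on
the inputs up to and including $x_s$. Our first step is to replace the set of
indices by a small set of rules.

\begin{lemma}\label{lem:cover}
For every $k>0$ there is an explicit set $\cU(k)$ of rules with values in
$[-M,M]$ and $\log|\cU(k)|\le24\psi(k)$ such that, for all inputs satisfying
Assumption~\ref{as:x} and all $\|\theta\|_1\le1$,
\[
\min_{u\in\cU(k)}\|u-\theta^\top x\|\le 10M/k .
\]
\end{lemma}

For inputs known in advance, dimension-free estimates of this kind go back to
Ball and Pajor \cite{ball}. Up to logarithmic factors, the online version can
also be derived from the sequential fat-shattering bounds of \cite{bullins} and
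the covering theorem of \cite{shao}. We need it without such factors, and prove
it directly by random rounding, in the spirit of Maurey's method \cite{pisier}.

The strategy learns the index at two scales. The coarse part, an element of
$\cU(k)$, is learned by exponentially weighted aggregation (EWA) after every
\emph{observation}. The fine part is learned after every \emph{task}, from the
functions $F_t$. Unlike the loss of the within-task algorithm, these functions
are Lipschitz, which makes chaining possible.

Algorithm~\ref{alg:chain} handles the fine part. It follows the idea of a tree
of learners from \cite{cggg}. Each node uses the Prod update of \cite{cms}
relative to a baseline, as in \cite{sani}. We state it for a division of the
rounds into $m$ consecutive \emph{periods}. Except in Section~\ref{sec:links},
the periods are the tasks.

\begin{algorithm}[!ht]
\caption{Chained refinement of a rule}\label{alg:chain}
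\begin{description}
\item[Data] Functions $F_1,\dots,F_m$. The function $F_\tau(z)$ depends only on
the terms of $z$ in period $\tau$, and is known at the end of that period.
\item[Input] A compact interval $I$; a rule $u^0$ and finite sets of rules
$\cU_1,\dots,\cU_J$, all with values in $I$; numbers $\eta,L>0$. Put
$\eta_j=2^j\eta$ and $b_j=1/(2L\eta_j)$.
\item[Tree] The nodes of depth $j$ are the tuples
$v=(u^1,\dots,u^j)\in\cU_1\times\dots\times\cU_j$, and $v^-$ is the parent of
$v$. The nodes carry the rules
\[
z^{\varnothing}=u^0,\qquad z^v=\Pi_I\big(z^{v^-}+[u^j-u^{j-1}]_{b_j}\big).
\]
Start with $P_1(v)=1$ for all $v$.
\item[Loop] For $\tau=1,\dots,m$:
\begin{description}
\item[i] Put $W_\tau(v)=1$ at the leaves. At any other node, let $W_\tau(v)$ be
the average of $\sqrt{P_\tau(c)W_\tau(c)}$ over the children $c$ of $v$.
\item[ii] Output the law $\pi_\tau$ of the leaf reached from the root by moving
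to a child $c$ with probability proportional to $\sqrt{P_\tau(c)W_\tau(c)}$.
\item[iii] After the period, for each $v$ of depth $j\ge1$, put
\[
g_\tau(v)=F_\tau(z^v)-F_\tau(z^{v^-}),\qquad
P_{\tau+1}(v)=P_\tau(v)\big(1-\eta_jg_\tau(v)\big).
\]
\end{description}
\end{description}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{Two-scale strategy}\label{alg:main}
\begin{description}
\item[Input] The within-task algorithms and parameters $k,\eta,J$. Put
$\zeta=\sqrt{8nT\log|\cU(k)|}/C$.
\item[Start] For each $u\in\cU(k)$, start a copy of Algorithm~\ref{alg:chain}
on the functions \eqref{eq:F}, with $I=[-M,M]$, $u^0=u$,
$\cU_j=\cU((3/2)^jk)$ and $L=L_1L_2$. Call its outputs $\pi^u_t$.
\item[Loop] In task $t$, run the within-task algorithm on
$(z^v_{t,i},y_{t,i})_{i\le n_t}$ for each leaf $v$ of each copy $u$, and call
its outputs $Q^{u,v}_{t,i}$. In round $s=(t,i)$:
\begin{description}
\item[i] Form the mixtures $Q^u_s=\sum_v\pi^u_t(v)Q^{u,v}_s$.
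\item[ii] Compute the probabilities
$p_s(u)\propto\exp\big(-\zeta\sum_{s'<s}w_{s'}\ell(Q^u_{s'},y_{s'})\big)$.
\item[iii] Draw $\hat y_s$ from $Q_s=\sum_up_s(u)Q^u_s$, using fresh
randomness.
\end{description}
\end{description}
\end{algorithm}

The whole strategy is Algorithm~\ref{alg:main}. It is tuned as follows.
\begin{itemize}
\item If $T\ge\Lambda\sqrt n$, take $k=\kappa$,
$\eta=\frac{\kappa}{40G}\sqrt{24\psi(\kappa)/T}$, and any $J$ such that
$(2/3)^J\le\sqrt{24\psi(\kappa)/T}$.
\item If $T<\Lambda\sqrt n$, take $k=\Lambda\sqrt{nT/\psi(\kappa)}$ and $J=0$.
Each tree is then reduced to its root.
\end{itemize}

\section{Regret bounds}\label{sec:bounds}

\subsection{Bound in expectation}

Our main result is the following. The expectation is over the draws of the
learner, and we have not tried to optimize the numerical constants.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:x}--\ref{as:within}, for every sequence of datasets,
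Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\E\,\cR\le\bar\beta+c_1C\sqrt{\frac{d\log(1+\kappa/d)}{nT}},
\qquad c_1=2200 .
\end{equation}
In particular, whatever the dimension,
\[
\E\,\cR\le\bar\beta+c_1\min\left\{\frac{\sqrt{CG}}{n^{1/4}\sqrt T},\
\Big(\frac{C^2G}{nT}\Big)^{1/3}\right\}.
\]
\end{theorem}

\begin{remark}
Already for $n=1$, this removes the factor $d\log(dT)$ from \eqref{eq:old}. The
further gain in $n$ cannot be obtained by retuning EWA-LL. Take $d=1$, the
absolute loss, the single link $h(z)=[z]_1$ and the within-task algorithm that
predicts $h(z)$, so that $\beta=0$. Let $x_{t,i}=1$ and
$y_{t,i}=\varepsilon_t$, where the $\varepsilon_t$ are independent uniform
signs. If the index is fixed before each task, the expected regret is
$\E|\sum_t\varepsilon_t|/T\ge1/\sqrt{3T}$ for every $n$.
\end{remark}

\subsection{Uniform and high-probability bounds}

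The next result strengthens Theorem~2 and Corollary~1 of \cite{mai}. Its second
part needs no convexity and only one draw per round.

\begin{theorem}\label{thm:uniform}
Under Assumptions \ref{as:x}--\ref{as:within}, let $\rho$ be the right-hand
side of \eqref{eq:main}.
\begin{enumerate}
\item If $\cA$ is bounded and $\ell(\cdot,y)$ is convex, then predicting the
mean of $Q_s$ gives $\cR\le\rho$ for every sequence of datasets.
\item For any $\delta\in(0,1)$, with probability at least $1-\delta$,
Algorithm~\ref{alg:main} satisfies $\cR\le\rho+C\sqrt{\log(1/\delta)/(2nT)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The distributions $Q_s$ are determined by the data, so Theorem~\ref{thm:main}
bounds the regret computed with the losses $\ell(Q_s,y_s)$. Jensen's inequality
gives the first claim. The second is Hoeffding's inequality for the independent
variables $w_s\ell(\hat y_s,y_s)\in[0,Cw_s]$. \qed
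\end{proof}

\subsection{Lower bounds}

The cost of transfer never exceeds $C$. Apart from this trivial bound,
Theorem~\ref{thm:main} cannot be improved.

\begin{theorem}\label{thm:lower}
Let $n,d\ge2$ and $T\ge1$ be integers, and let $L_1,L_2,M,C>0$ be such that
$\kappa\ge1$. There are a loss satisfying Assumption~\ref{as:loss}, a finite
set $\cH$ of $L_2$-Lipschitz links and a randomized within-task algorithm with
$\beta(n)=0$ for which the following holds. For every strategy, there are $T$
datasets of size $n$ satisfying Assumption~\ref{as:x} on which
\[
\E\,\cR\ge\frac{C}{2300}
\min\left\{1,\sqrt{\frac{d\log(1+\kappa/d)}{nT}}\right\}.
\]
\end{theorem}

The condition $\kappa\ge1$ means $G\sqrt n\ge C$. The theorem covers all
strategies, whether or not they use the within-task algorithm.

\begin{remark}
Let $C=G=1$. If $d\ge\sqrt n$, the optimal cost of transfer is of order
$(nT)^{-1/3}$ for $T\le\sqrt n$ and of order $n^{-1/4}T^{-1/2}$ for
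$T\ge\sqrt n$. For fixed $d\ge2$ and $T\ge\sqrt n$, it is of order
$\sqrt{\log(n)/(nT)}$. Thus the logarithm of $T$ in \eqref{eq:old} can be
removed, but a logarithm of $n$ is necessary.
\end{remark}

The loss in Theorem~\ref{thm:lower} is built for the purpose. However, the
exponent $1/4$ in Theorem~\ref{thm:main} cannot be increased even for the
absolute loss and two links.

\begin{proposition}\label{prop:abs}
Let $\cA=[-2,2]$, $\cY=\{\pm1\}$, $\ell(a,y)=|a-y|$ and $M=1$. Let
$d\ge T\ge2$ and $n_t=n=144T^2$. There are two $1$-Lipschitz links and a
deterministic within-task algorithm such that every strategy satisfies
$\E\,\cR\ge\beta(n)+n^{-1/4}T^{-1/2}/11$ on some sequence of datasets.
\end{proposition}

\section{A complete regret bound for bounded links}\label{sec:links}

For bounded links spanned by a finite dictionary, and a convex loss,
\cite[Corollary 2]{mai} gives a total regret of order
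$\log(n)/\sqrt n+d\log(dT)/\sqrt T$. When no within-task algorithm is
prescribed, Algorithm~\ref{alg:chain} can learn the links and the index
together. This removes the dictionary, the convexity, the logarithm and the
whole second term.

\begin{theorem}\label{thm:links}
Suppose that Assumptions \ref{as:x} and \ref{as:loss} hold, that $n_t=n$ for
all $t$, and that $|h|\le B$ on $[-M,M]$ for all $h\in\cH$. For all
$d,T\ge1$, there is an explicit strategy with
\[
\E\,\cR\le c_2\,\frac{L_1(B+L_2M)}{\sqrt n},
\]
where $c_2$ is a universal constant.
\end{theorem}

The order $1/\sqrt n$ is optimal: with the constant links $\pm1$, the absolute
loss and uniform random signs as labels, every strategy has expected regret at
least $1/\sqrt{3n}$. The case $T=1$ is online single-index learning with both
the index and the link unknown.

\section{Discussion and Conclusion}\label{sec:discussion}

We have determined the worst-case cost of transfer in continual single-index
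learning. The exponent $1/4$ comes from a balance between the two scales. In
high dimension, learning the index to precision $1/k$ from the $nT$ observations
costs $\sqrt{k/(nT)}$. Learning the remainder from the $T$ tasks costs
$1/\sqrt{kT}$. The two costs agree at $k=\sqrt n$.

Two questions remain. Our strategies keep exponentially many weights, and we do
not know whether the same rate can be reached efficiently. Also,
Proposition~\ref{prop:abs} shows sharpness for convex losses only when $T$ is of
order $\sqrt n$, so convexity may help in other regimes.

\section{Proofs}\label{sec:proofs}

We begin with the guarantee of Algorithm~\ref{alg:chain}.

\begin{lemma}\label{lem:chain}
Suppose that each period has total weight $1/m$ and that
\begin{equation}\label{eq:lip}
|F_\tau(z)-F_\tau(z')|\le Lm\sum_{s\ \mathrm{in\ period}\ \tau}w_s|z_s-z'_s| .
\end{equation}
Let $E,R>0$ and suppose that $\log|\cU_j|\le(3/2)^jE$ for $1\le j\le J$. Take
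$\eta=\sqrt{E/m}/(4LR)$ and $(2/3)^J\le\sqrt{E/m}$. Let $z^*$ be any sequence
with $\|z^*-u^0\|\le R$ and $\min_{u\in\cU_j}\|z^*-u\|\le(2/3)^jR$ for
$1\le j\le J$. Then
\[
\frac1m\sum_{\tau=1}^m\E_{v\sim\pi_\tau}F_\tau(z^v)
\le\frac1m\sum_{\tau=1}^mF_\tau(z^*)+44LR\sqrt{\frac Em}.
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:chain}}

\begin{proof}
For $v=(u^1,\dots,u^j)$, we have $|z^v-z^{v^-}|\le\min\{b_j,|u^j-u^{j-1}|\}$
in every round. By \eqref{eq:lip} and Jensen's inequality,
\begin{equation}\label{eq:g}
|\eta_jg_\tau(v)|\le\frac12,\qquad
\frac1m\sum_\tau g_\tau(v)^2\le L^2\|u^j-u^{j-1}\|^2 .
\end{equation}
In particular, all the weights are positive.

Let $\mu_\tau(v)$ be the expectation of $F_\tau(z^{v'})-F_\tau(z^v)$, where
$v'$ is the leaf reached by the descent of Step~\textbf{ii} started at $v$. We
claim that, for $v$ of depth $j$,
\begin{equation}\label{eq:potential}
W_{\tau+1}(v)/W_\tau(v)\le1-\eta_j\mu_\tau(v).
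\end{equation}
At a leaf both sides equal one. Suppose that the claim holds for the children of
$v$, and let $c$ be the random child chosen in Step~\textbf{ii}. The inequality
between the geometric and arithmetic means gives
\begin{align*}
\frac{W_{\tau+1}(v)}{W_\tau(v)}
&=\E_c\sqrt{\big(1-\eta_{j+1}g_\tau(c)\big)\frac{W_{\tau+1}(c)}{W_\tau(c)}}\\
&\le1-\frac{\eta_{j+1}}2\,\E_c\big[g_\tau(c)+\mu_\tau(c)\big]
=1-\eta_j\mu_\tau(v).
\end{align*}
This proves \eqref{eq:potential}.

Now choose $u^j\in\cU_j$ with $\|z^*-u^j\|\le(2/3)^jR$. Put
$v_j=(u^1,\dots,u^j)$, $\Delta^j=u^j-u^{j-1}$ and
$A_j=-\eta_j^{-1}\log W_{m+1}(v_j)$. Then $A_J=0$. Since $W_1\equiv1$,
inequality \eqref{eq:potential} at the root gives
$\sum_\tau\mu_\tau(\varnothing)\le A_0$. Next, keep only the child $v_j$ in the
average that defines $W_{m+1}(v_{j-1})$, and use $-\log(1-a)\le a+a^2$ for
$|a|\le1/2$. This yields
\[
A_{j-1}\le A_j+\frac{2\log|\cU_j|}{\eta_j}+\sum_\tau g_\tau(v_j)
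+\eta_j\sum_\tau g_\tau(v_j)^2 .
\]
We sum over $j$. The terms $g_\tau(v_j)$ telescope, and \eqref{eq:g} gives
\begin{multline}\label{eq:leaf}
\frac1m\sum_\tau\E_{v\sim\pi_\tau}F_\tau(z^v)
\le\frac1m\sum_\tau F_\tau(z^{v_J})\\
+\sum_{j=1}^J\Big(\frac{2\log|\cU_j|}{\eta_jm}+\eta_jL^2\|\Delta^j\|^2\Big).
\end{multline}

It remains to compare $z^{v_J}$ with $z^*$. Note that
$|a-[a]_b|\le a^2/(4b)$ and that $u^j$ takes values in $I$. Hence, in every
round,
\[
|z^{v_j}-u^j|\le|z^{v_{j-1}}-u^{j-1}|+(\Delta^j)^2/(4b_j).
\]
As $z^{v_0}=u^0$, it follows from \eqref{eq:lip} that
\[
\frac1m\sum_\tau\big(F_\tau(z^{v_J})-F_\tau(z^*)\big)
\le LR\Big(\frac23\Big)^J+\frac12\sum_{j=1}^J\eta_jL^2\|\Delta^j\|^2 .
\]
Add this to \eqref{eq:leaf}. We have $\|\Delta^j\|\le\frac52(2/3)^jR$,
$\sum_{j\ge1}(3/4)^j=3$ and $\sum_{j\ge1}(8/9)^j=8$. The excess over
$\frac1m\sum_\tau F_\tau(z^*)$ is therefore at most
\[
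LR\Big(\frac23\Big)^J+\frac{6E}{\eta m}+75\eta L^2R^2
\le\Big(1+24+\frac{75}4\Big)LR\sqrt{\frac Em},
\]
which proves the lemma. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
By scaling, let $M=1$. We may ignore the constraint on the values of the rules,
because projecting onto $[-1,1]$ does not increase the error. We use two facts.

\emph{Rounding.} Let $\xi^1,\dots,\xi^m$ be sequences, $\|a\|_1\le1$ and
$\delta>0$. There is $\tilde a\in\delta\mathbb Z^m$ with $\|\tilde a\|_1\le2$
and
\begin{equation}\label{eq:round}
\Big\|\sum_p(\tilde a_p-a_p)\xi^p\Big\|^2\le2\sigma^2,\quad
\sigma^2=\min\Big\{\delta^2\sum_p\|\xi^p\|^2,\ \delta\max_p\|\xi^p\|^2\Big\}.
\end{equation}
This is trivial if $\sigma=0$. Otherwise, round each $a_p$ to a neighbouring
multiple of $\delta$, independently and without bias. Then
$\E|\tilde a_p|=|a_p|$ and
$\mathrm{Var}(\tilde a_p)\le\min\{\delta^2,\delta|a_p|\}$. So
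$\|\tilde a\|_1+\sigma^{-2}\|\sum_p(\tilde a_p-a_p)\xi^p\|^2$ has mean at most
$2$, and it is at most $2$ for some outcome.

\emph{Counting.} For $q\in(0,1)$, the number $N(m,r)$ of points of
$\mathbb Z^m$ with $\ell_1$-norm at most $r>0$ does not exceed
$q^{-r}\sum_{a\in\mathbb Z^m}q^{\|a\|_1}\le q^{-r}(1-q)^{-2m}$. The choice
$q=r/(r+2m)$ gives, for $m\ge1$,
\begin{equation}\label{eq:count}
\log N(m,r)\le r\log\Big(1+\frac{2m}r\Big)+2m\log\Big(1+\frac r{2m}\Big).
\end{equation}

\emph{The case $k\ge d$.} Take the rules $\tilde\theta^\top x$ with
$\tilde\theta\in k^{-1}\mathbb Z^d$ and $\|\tilde\theta\|_1\le2$. The squared
norms of the $d$ coordinate sequences of $x$ sum to at most one, so
\eqref{eq:round} bounds the error by $\sqrt2/k$. By \eqref{eq:count},
$\log N(d,2k)\le2d+2\psi(k)\le5\psi(k)$.

\emph{The case $k<d$.} Let $x_s^{(j)}$ be the $j$-th coordinate of $x_s$, and
put $V_{s,j}=\sum_{s'\le s}w_{s'}(x_{s'}^{(j)})^2$. In round $s$, we say that
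$j$ is at level $0$ if $V_{s,j}>1/k$, and at level $l\ge1$ if
$4^{-l}/k<V_{s,j}\le4^{1-l}/k$. Since $\sum_jV_{s,j}\le1$ and $V_{s,j}$ is
nondecreasing in $s$, at most $m_l=\lfloor4^lk\rfloor$ coordinates ever visit
level $l$. Number them in order of first visit, breaking ties by index.

For $p\le m_l$, put $\xi^{l,p}_s=x_s^{(j)}$ if in round $s$ some coordinate $j$
is at level $l$ and has number $p$ there. Otherwise put $\xi^{l,p}_s=0$. Each
$\xi^{l,p}$ is a rule, and
\[
\sum_p\|\xi^{0,p}\|^2\le1,\qquad \|\xi^{l,p}\|^2\le4^{1-l}/k\quad(l\ge1).
\]
A coordinate with $x_s^{(j)}\ne0$ is at exactly one level in round $s$. Thus
$\theta^\top x=\sum_l\sum_pa^l_p\xi^{l,p}$, where $a^l$ lists the entries of
$\theta$ at the visitors of level $l$, padded with zeros. In particular
$\|a^l\|_1\le1$.

Let $\cU(k)$ consist of all rules $\sum_l\sum_p\tilde a^l_p\xi^{l,p}$ with
$\tilde a^l\in(2^l/k)\mathbb Z^{m_l}$ and $\|\tilde a^l\|_1\le2$. This set is
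finite, because $\tilde a^l=0$ as soon as $2^l>2k$. By \eqref{eq:round}, level
$l$ can be approximated with squared error at most $8\cdot2^{-l}/k^2$. The total
error is then at most $(\sqrt8/k)\sum_{l\ge0}2^{-l/2}\le10/k$. Finally,
\eqref{eq:count} with $r=2k/2^l$ gives
\[
\log|\cU(k)|\le\sum_{l\ge0}\frac{2k}{2^l}\big(\log(1+8^l)+1\big)
\le4k(1+\log2+\log8)\le16k .
\]
For $k\le d$ we have $\psi(k)\ge k\log2$, so $16k\le24\psi(k)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $\theta$ with $\|\theta\|_1=1$, and choose $u\in\cU(k)$ with
$\|u-\theta^\top x\|\le10M/k$. We first run the usual analysis of EWA
\cite{cbl}. By Hoeffding's lemma,
\[
\log\sum_{u'}p_s(u')e^{-\zeta w_s\ell(Q_s^{u'},y_s)}
\le-\zeta w_s\ell(Q_s,y_s)+\zeta^2C^2w_s^2/8 .
\]
The sum of the left-hand sides over $s$ telescopes, and is at least
$-\log|\cU(k)|-\zeta\sum_sw_s\ell(Q^u_s,y_s)$. With our choice of $\zeta$,
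\[
\sum_sw_s\ell(Q_s,y_s)\le\sum_sw_s\ell(Q^u_s,y_s)
+C\sqrt{\frac{\log|\cU(k)|}{2nT}} .
\]
(This is trivial if $|\cU(k)|=1$.) The law $\pi_t^u$ does not change during task
$t$, and every $z^v$ takes values in $[-M,M]$. Hence
Assumption~\ref{as:within} and Lemma~\ref{lem:cover} give
\begin{equation}\label{eq:coarse}
\sum_sw_s\ell(Q_s,y_s)\le\frac1T\sum_t\E_{v\sim\pi^u_t}F_t(z^v)+\bar\beta
+C\sqrt{\frac{12\psi(k)}{nT}} .
\end{equation}
The functions \eqref{eq:F} satisfy \eqref{eq:lip} with $m=T$ and $L=L_1L_2$,
being infima of functions that do.

Suppose first that $T\ge\Lambda\sqrt n$, so that $k=\kappa=\Lambda\sqrt n$. By
Lemma~\ref{lem:cover} and the concavity of $\psi$, Lemma~\ref{lem:chain} applies
with $z^*=\theta^\top x$, $R=10M/\kappa$ and $E=24\psi(\kappa)$. Since
$LR=10C/\sqrt n$, we obtain
\[
\frac1T\sum_t\E_{v\sim\pi^u_t}F_t(z^v)\le\frac1T\sum_tF_t(\theta^\top x)
+440\,C\sqrt{\frac{24\psi(\kappa)}{nT}} .
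\]
We insert this in \eqref{eq:coarse} and note that
$440\sqrt{24}+\sqrt{12}\le c_1$.

Suppose now that $T<\Lambda\sqrt n$, so that $\kappa^3=\Lambda^2nT$ and
$k=\kappa\sqrt{\kappa/\psi(\kappa)}$. The only leaf carries the rule $u$, and
\[
\frac1T\sum_t\big(F_t(u)-F_t(\theta^\top x)\big)\le\frac{10G}k
=10\,C\sqrt{\frac{\psi(\kappa)}{nT}} .
\]
Put $a=\kappa/d$. From $\log(1+a)\ge a/(1+a)$ we get
$1+k/d\le1+a\sqrt{1+a}\le(1+a)^{3/2}$, that is, $\psi(k)\le\frac32\psi(\kappa)$.
So \eqref{eq:coarse} gives the bound with the constant $10+\sqrt{18}$.

In both cases, taking the infimum over $\theta$ proves \eqref{eq:main}. The
dimension-free bound follows from $\psi(\kappa)\le\kappa$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In the construction, each task reveals a string of signs, one sign per round. A
link earns the product of a quantity that depends on the index and a quantity
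that depends on \emph{later} signs. A learner who knows the index can reproduce
this gain by betting on the signs, as in Cover's method \cite{cover}. A learner
who does not know it gains nothing on average. The index is selected by a binary
search in each coordinate, a device also used in \cite{bullins}.

\begin{proof}
\emph{Step 1: the loss and the links.} Put
\[
L=L_1L_2,\qquad r=\max\Big\{1,\Big\lfloor\frac{\kappa}{2\Lambda}\Big\rfloor\Big\},
\qquad\alpha=\frac C{10},\qquad\gamma=\frac{\alpha}{8r}.
\]
Since $\kappa\le\Lambda\sqrt n$ and $n\ge2$, we have $2r^2\le n$. Divide the
positions $1,\dots,n$ into $\lfloor n/(2r^2)\rfloor$ consecutive \emph{blocks}
of length $2r^2$ and a remainder.

Let $\omega\in\{\pm1\}^n$. For each block, consider the walk that starts at $0$,
takes as steps the $r^2$ signs of $\omega$ in the second half of the block, and
is stopped if it reaches $\pm r$. The \emph{value} of the block is the final
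position of the walk divided by $r$. Let $f_j(\omega)\in[-1,1]$ be this value if
$j$ lies in the first half of the block. For positions $j$ that are in no first
half, put $f_j=0$. Then
\[
f_j(\omega)=\sum_{l>j}A_{jl}(\omega)\,\omega_l .
\]
Here $A_{jl}(\omega)=1/r$ if $j$ and $l$ lie in the first and second half of the
same block and the walk has not been stopped before step $l$. Otherwise
$A_{jl}(\omega)=0$. Thus $A_{jl}$ depends only on
$\omega_1,\dots,\omega_{l-1}$, and
\begin{equation}\label{eq:rows}
\sum_lA_{jl}\le r,\qquad\sum_jA_{jl}\le r .
\end{equation}

A label is a pair $y=(v,\tau)$. Here $v$ is a string of signs of length
$|v|\in\{1,\dots,n\}$, and $\tau$ belongs to the finite set of thresholds that
can occur in Step~3. The label set is finite, so it can be identified with a
subset of $\R$. Write $v^-$ for $v$ without its last sign $\varepsilon(v)$, and
$v\preceq\omega$ if $v$ is a prefix of $\omega$. A \emph{table} is a map $b$ from
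the strings of length less than $n$ to $\{\pm2\alpha\}$.

In $\cA=\R$, place an interval $[c_\omega-L_2M,c_\omega+L_2M]$ for each
$\omega$ and a point $c_b$ for each table, with gaps of length at least $C/L_1$
between them. For $|z|\le M$ define
\begin{align*}
\ell\big(c_\omega+L_2z,(v,\tau)\big)
&=C/2-[L(z-\tau)]_\gamma\,f_{|v|}(\omega)+4\alpha\mathbf 1\{v\not\preceq\omega\},\\
\ell\big(c_b,(v,\tau)\big)&=C/2-b(v^-)\,\varepsilon(v).
\end{align*}
Extend $\ell(\cdot,y)$ linearly over the gaps and by constants over the two
remaining half-lines. It takes values in $[0,C]$ and is $L_1$-Lipschitz. Let
$\cH$ consist of the links $h_\omega(z)=c_\omega+L_2z$. We call $C/2-\ell$ the
\emph{gain}.

\medskip\noindent
\emph{Step 2: a within-task algorithm with zero regret.} Let
$(z_i,(v_i,\tau_i))_{i\le n}$ be an arbitrary sequence with $|z_i|\le M$, and
put $a_i=[L(z_i-\tau_i)]_\gamma$. In round $i$ the algorithm predicts $c_b$ for
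a random table $b$ with mean $b'+b''$. For a string $v$ of length $l-1$, these
two terms are defined as follows.
\begin{itemize}
\item Take the latest of $v_1,\dots,v_{i-1}$ that has $v$ as a proper prefix.
Then $b'(v)$ is $\alpha$ times the sign that follows $v$ in that string. If there
is no such string, $b'(v)=0$.
\item Let $\bar a_j=a_{i'}$ for the latest $i'<i$ with $|v_{i'}|=j$, and
$\bar a_j=0$ if there is none. Then $b''(v)=\sum_j\bar a_jA_{jl}(v)$.
\end{itemize}
Such a random table exists, since $|b'|\le\alpha$ and
$|b''|\le\gamma r\le\alpha$.

Fix $\omega$. Call round $i$ \emph{wrong} if $v_i\not\preceq\omega$. Call it
\emph{fresh} if $v_i\preceq\omega$ and $v_i$ is longer than every earlier
$v_{i'}\preceq\omega$. Call it \emph{stale} otherwise. Let $K_1$ and $K_2$ be
the numbers of wrong and stale rounds, and $K=K_1+K_2$. The total gain of
$h_\omega$ is
\begin{equation}\label{eq:linkgain}
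\Gamma-4\alpha K_1,\qquad\text{where }\Gamma=\sum_ia_if_{|v_i|}(\omega).
\end{equation}

We first show that $b'$ gains at least $\alpha(K_2-3K_1)$. Suppose that $b'$ has
gain $-\alpha$ in a round $i$ that is not wrong. The round $i'$ from which it
copied its sign is then wrong, and $v_i^-$ is the longest common prefix of
$v_{i'}$ and $\omega$. Moreover, $i$ is the first round after $i'$ whose string
properly extends this prefix. So $i'$ determines $i$, and there are at most $K_1$
such rounds $i$. In a stale round $b'(v_i^-)\ne0$, so the gain is $\pm\alpha$.
The rounds that are not wrong therefore contribute at least $\alpha(K_2-2K_1)$.
The wrong rounds contribute at least $-\alpha K_1$.

We next show that $b''$ gains at least $\Gamma-\alpha K$. Call a position $j$
\emph{clean} if exactly one round has $|v_i|=j$ and this round is fresh. In that
case call the round clean too, and put $a^{(j)}=a_i$. Let $\cC$ be the set of
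clean positions. The $n-K$ fresh rounds have distinct lengths, and each other
round spoils at most one of these lengths. Hence at most $2K$ positions, and at
most $2K$ rounds, are not clean. Put
\[
\Gamma_0=\sum_{j,l\in\cC}a^{(j)}A_{jl}(\omega)\,\omega_l .
\]
The rounds that are not clean contribute at most $2K\gamma$ to $\Gamma$. The
clean rounds contribute $\Gamma_0$ plus the terms with $j\in\cC$ and
$l\notin\cC$, which sum to at most $2K\gamma r$ by \eqref{eq:rows}. Thus
$\Gamma\le\Gamma_0+4K\gamma r$.

In the clean round of length $l$, the gain of $b''$ is
$\sum_{j<l}\bar a_jA_{jl}(\omega)\omega_l$. Fresh rounds occur in increasing
order of length, so in this sum $\bar a_j=a^{(j)}$ for all $j\in\cC$. By
\eqref{eq:rows}, the terms with $j\notin\cC$ sum over all clean rounds to at
least $-2K\gamma r$. The rounds that are not clean also contribute at least
$-2K\gamma r$. So $b''$ gains at least
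\[
\Gamma_0-4K\gamma r\ge\Gamma-8K\gamma r=\Gamma-\alpha K .
\]

The expected gain of the algorithm is therefore at least
$\alpha(K_2-3K_1)+\Gamma-\alpha K$, which equals \eqref{eq:linkgain}. As
$\omega$ is arbitrary, Assumption~\ref{as:within} holds with $\beta(n)=0$.

\medskip\noindent
\emph{Step 3: the data.} Since $r\ge\kappa/(4\Lambda)$, the number
$k=G/\gamma=80\Lambda r$ satisfies $k\ge20\kappa\ge20$. Put
$d'=\min\{d-1,\lfloor k/2\rfloor\}$ and $p=\lfloor\log_2(k/d')\rfloor\ge1$. We
have $d'p\ge\psi(k)/4$. Indeed, if $d'=\lfloor k/2\rfloor$, then $d'\ge k/4$.
Otherwise $d'\ge d/2$ and $1+k/d\le1+2^{p+1}\le e^{2p}$.

The $T$ tasks contain $N=T\lfloor n/(2r^2)\rfloor\ge nT/(4r^2)$ blocks. If
$r=1$, then $N\ge nT/4$. If $r>1$, then
$N\ge\Lambda^2nT/\kappa^2\ge\kappa\ge\psi(\kappa)$. Hence
$D=\min\{N,d'p\}$ and $q=\lfloor N/D\rfloor$ satisfy
\begin{equation}\label{eq:Dq}
D\ge\tfrac14\min\{nT,\psi(\kappa)\},\qquad q\ge\frac{nT}{8r^2D}.
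\end{equation}
Divide the first $Dq$ blocks, in time order, into $D$ groups of $q$ consecutive
blocks. Assign to each group $g$ a coordinate $j(g)\le d'$, using each coordinate
at most $p$ times.

Draw $\omega^1,\dots,\omega^T$ independently and uniformly from $\{\pm1\}^n$.
The string in the label of round $(t,i)$ is $(\omega^t_1,\dots,\omega^t_i)$. Let
$X_g$ be the sum of the values of the blocks in group $g$. Each coordinate
$j\le d'$ has a current interval, initially $[-M/d',M/d']$. Throughout group $g$,
the input is $M\mathbf e_{j(g)}$ and the threshold is the midpoint $\tau_g$ of
the current interval of $j(g)$. After the group, this interval is replaced by its
upper half if $X_g\ge0$, and by its lower half otherwise. Outside the groups, the
input and the threshold are zero.

\medskip\noindent
\emph{Step 4: the regret.} Given the past, the input and the threshold of a round
are determined, and the last sign of its string is uniform. So each $c_b$ has
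conditional expected gain zero. Each $c_\omega+L_2z$ with $|z|\le M$ has
conditional expected gain at most $\gamma-2\alpha<0$, since the string fails to
be a prefix of $\omega$ with probability at least $1/2$. By interpolation, no
prediction has positive conditional expected gain. Every strategy therefore has
expected average loss at least $C/2$.

For $j\le d'$, let $M\theta_j$ be the midpoint of the final interval of $j$. Put
$\theta_d=1-\sum_{j\le d'}|\theta_j|\ge0$ and set the other coordinates to zero,
so that $\|\theta\|_1=1$. The point $M\theta_{j(g)}$ lies above $\tau_g$ if
$X_g\ge0$ and below it otherwise. Its distance from $\tau_g$ is at least
$2^{-p}M/d'\ge M/k=\gamma/L$. With this index and the links $h_{\omega^t}$, the
total gain is thus $r^2\gamma\sum_g|X_g|$.

The block values are independent copies of a symmetric variable
$\phi\in[-1,1]$. Let $\varpi$ be the probability that the walk reaches $\pm r$.
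Clearly $\E\phi^2\ge\varpi$. By Wald's identity, $r^2\E\phi^2$ is the expected
number of steps, which is at least $r^2(1-\varpi)$. So $\E\phi^2\ge1/2$. It
follows that $\E X_g^2\ge q/2$ and $\E X_g^4\le3q^2$, and H\"older's inequality
gives
\begin{equation}\label{eq:holder}
\E|X_g|\ge(\E X_g^2)^{3/2}(\E X_g^4)^{-1/2}\ge\sqrt q/5 .
\end{equation}
Using $r\gamma=C/80$ and \eqref{eq:Dq}, we conclude that
\[
\E\,\cR\ge\frac{r^2\gamma D\sqrt q}{5nT}\ge\frac C{400}\sqrt{\frac D{8nT}}
\ge\frac C{2300}\min\left\{1,\sqrt{\frac{\psi(\kappa)}{nT}}\right\}.
\]
This expectation includes the random data. The data do not depend on the
predictions, so the bound also holds for some fixed realization of them. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:abs}}

\begin{proof}
Put $\delta=1/T\le1/2$ and $h_\sigma(z)=\sigma(1+\delta)-[z]_\delta$ for
$\sigma=\pm1$. Then $\ell(h_\sigma(z),y)=1+\delta-\sigma(y+[z]_\delta)$. Within a
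task, let $X_i=\sum_{i'\le i}(y_{i'}+[z_{i'}]_\delta)$. The better link has total
loss $n+n\delta-|X_n|$.

Let $\lambda=\delta/4$ and $\Phi(x)=\lambda^{-1}\log(2\cosh\lambda x)\ge|x|$. The
within-task algorithm predicts $a_i=\Phi'(X_{i-1})\in[-1,1]$ and loses
$1-a_iy_i$. We have $\Phi''(X_{i-1})=\lambda(1-a_i^2)$,
$|(\log\Phi'')'|\le2\lambda\le1/4$ and $|X_i-X_{i-1}|\le3/2$. By Taylor's
formula and $1-a_i^2\le2(1-|a_i|)$,
\[
\Phi(X_i)-\Phi(X_{i-1})\le a_iy_i+\delta|a_i|
+\tfrac98e^{3/8}\lambda(1-a_i^2)\le a_iy_i+\delta .
\]
Summing over $i$ shows that the total regret is at most $\Phi(0)\le3T$. So we may
take $\beta(n)=3T/n=1/(4\sqrt n)$.

Now let $x_{t,i}=\mathbf e_t$, and let the labels be independent uniform signs.
Every prediction has expected loss at least one. Put $S_t=\sum_iy_{t,i}$ and
choose $\sigma_t=\pm1$ with $\sigma_tS_t=|S_t|$. With the index
$\theta=\sum_t\sigma_t\mathbf e_t/T$, the link $h_{\sigma_t}$ has total loss
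$n-|S_t|$ in task $t$. As in \eqref{eq:holder}, $\E|S_t|\ge\sqrt{n/3}$. Since
$\sqrt n=12T$,
\[
\E\,\cR-\beta(n)\ge\Big(\frac1{\sqrt3}-\frac14\Big)\frac1{\sqrt n}
\ge\frac1{11\,n^{1/4}\sqrt T},
\]
and some realization of the labels satisfies the same bound. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:links}}

\begin{proof}
Put $B'=B+L_2M$. We use the classical entropy bound for bounded Lipschitz
functions on an interval \cite{kt}: for $k\ge1$, there is a subset
$\cH(k)\subseteq\cH$ with $\log|\cH(k)|\le c_0k$ that approximates every
$h\in\cH$ within $B'/k$, uniformly on $[-M,M]$. Here $c_0$ is universal.

For $k_j=(3/2)^j$, let $\cU_j$ consist of the rules $(t,i)\mapsto h_t(u_{t,i})$
with $u\in\cU(k_j)$ and $h_1,\dots,h_T\in\cH(k_j)$. By Lemma~\ref{lem:cover},
$\log|\cU_j|\le(24+c_0T)k_j$. Moreover, every sequence
$z^*_{t,i}=h^*_t(\theta^\top x_{t,i})$ with $h_t^*\in\cH$ and $\|\theta\|_1=1$
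lies within distance $(10L_2M+B')/k_j\le11B'/k_j$ of $\cU_j$.

Run Algorithm~\ref{alg:chain} with single rounds as periods, so that $m=nT$. Take
$F_s(z)=\ell(z_s,y_s)$, $L=L_1$, $I=\cA\cap[-B,B]$, and any constant in $I$ as
$u^0$. In round $s$, predict $z^v_s$ with $v\sim\pi_s$. Lemma~\ref{lem:chain},
with $R=11B'$ and $E=24+c_0T$, gives
\[
\E\,\cR\le484L_1B'\sqrt{\frac{24+c_0T}{nT}}
\le484\sqrt{24+c_0}\;\frac{L_1B'}{\sqrt n},
\]
as claimed. \qed
\end{proof}

\end{document}
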